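# The optimal linear heat engine from reciprocity and passivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delvenne and Sandberg showed that the causal controller extracting the most expected work in a finite time from a hot RC circuit, through a noiseless positive series resistance, is a time-varying resistor at zero temperature. We give a short, self-contained proof for every horizon and all positive circuit parameters, with the maximum taken over all causal currents of finite mean square. The proof uses no Riccati equation, value function or Itô formula. One integration by parts gives the extracted work, and passivity of the circuit shows that no other controller does as well. We also recover the implementation by a variable capacitor and transformer, and evaluate the work in closed form.

## 1. Introduction

How much energy a load can draw from a source is one of the oldest questions of circuit theory. For a known source signal, it is answered by the maximum power transfer theorem [2, 3, 4]. The load prescribed by that theorem is in general acausal, so it cannot be used when the source is thermal noise.

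Delvenne and Sandberg [1] solved the causal problem for a resistor $R_2$ at temperature $T$, shunted by a capacitor $C$ and reached through a noiseless resistance $R_\epsilon>0$. Their main result is that the best controller over a time $t_f$ obeys Ohm's law,
$$u=-y/R_1(t),$$
where $u$ is the injected current, $y$ is the port voltage and $R_1(t)$ is an explicit positive function. They compute the work extracted by this *linear heat engine* and implement it with lossless time-varying components.

Their proof invokes the theory of the stochastic linear quadratic regulator. The shortest self-contained version of it that we know is completion of squares; see [5] and the review in [6, Section II]. There one solves a nonlinear Riccati equation for a function $S(t)$, applies Itô's formula to $S(t)x^2$, where $x$ is the state, and checks that a stochastic integral with a control-dependent integrand has mean zero. One then completes the square and converts the resulting state feedback into a resistance.

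Our purpose is to show that these steps can be dispensed with. We write down one noiseless discharge of the circuit, whose current and voltage are a hyperbolic cosine and sine. Their ratio is the resistance $R_1(t)$. Pairing this discharge with an arbitrary noisy trajectory gives a random variable that does not depend on the controller. This one identity yields the work of the engine and, together with passivity, its optimality. Every differential equation in the proof is linear, and only deterministic functions are integrated against the noise.

The closest earlier arguments come from deterministic circuit theory. The use of an adjoint system together with passivity is due to Desoer [2] and Wyatt [3], and was put in state-space form by van der Schaft [4]. Our discharge solves the Hamiltonian equations of [4], that is, those of Pontryagin's principle, whose link with the Riccati equation is classical. The use of a martingale to verify a first-order condition is standard in convex stochastic control. Bank, Soner and Voß [7, Lemma 5.2] use it in a scalar tracking problem that is also solved by hyperbolic functions. Our contribution is the way these ideas are combined: we factor the engine's trajectory as the discharge times a martingale, and apply the pairing to whole trajectories rather than to variations, so that the value needs no separate computation. Another approach to the regulator, by conic duality, still passes through the Riccati equation [8]. A demon with noisy measurements is studied in [9].

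Section 2 recalls the lossless components, and Section 3 states and discusses the results on the engine. All proofs are in the Appendix, the main one in A.2. The general thermodynamic laws and the two-bath cycles of [1] are separate topics that we do not revisit.

## 2. Scalar lossless circuits

Consider a variable capacitance $C_v(t)$ behind an ideal transformer of turns ratio $N(t)$, both positive and of class $\mathcal C^1$. This device is taken from [1], which credits the variable capacitor to [10]. With charge $q$, port current $i$ and port voltage $v$, it obeys
$$\dot q=Ni,\qquad v=Nq/C_v. \tag{1}$$
It stores the energy $q^2/(2C_v)$, and its moving plates deliver the mechanical power $\dot C_vq^2/(2C_v^2)$. The systems that it can imitate are described by Proposition 1 of [1]. In the charge coordinate, the construction reduces to an integrating factor.

**Proposition 1.** *Let $a\in\mathcal C^0$ and $b,c\in\mathcal C^1$, and put $A(t)=\int_0^ta(s)\,ds$. The input-output map from rest of*
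$$\dot z=az+bi,\qquad v=cz \tag{2}$$
*is that of a circuit (1) if and only if $bc>0$ at all times. In that case one may take*
$$N=kbe^{-A},\qquad C_v=k^2e^{-2A}\,b/c,\qquad q=ke^{-A}z, \tag{3}$$
*where $k$ is any constant with $kb>0$. The last formula also matches nonzero initial states.*

When $b=c$, the stored energy is $z^2/2$ and the mechanical power is $-az^2$. The power that a resistor would dissipate is thus delivered as work.

## 3. Finite-time work extraction

### 3.1. The optimal engine

Let $R_2,R_\epsilon,C,T,t_f$ be positive, and put $\tau_2=R_2C$. With $x$ equal to $\sqrt C$ times the capacitor voltage, the heat source of [1] is
$$dx=\Big(-\frac{x}{\tau_2}+\frac{u}{\sqrt C}\Big)dt+\sqrt{\frac{2T}{\tau_2}}\,dB,\qquad y=\frac{x}{\sqrt C}+R_\epsilon u. \tag{4}$$
Here $B$ is a standard Brownian motion with respect to a filtration $(\mathcal F_t)$, and $x(0)$ is $\mathcal F_0$-measurable with $\mathbf E\,x(0)^2=T$.

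**Definition 1.** A current $u$ is *admissible* if it is progressively measurable and $\mathbf E\int_0^{t_f}u^2dt<\infty$. The *work* that it extracts is
$$W(u)=-\mathbf E\int_0^{t_f}yu\,dt.$$

The controller may therefore be nonlinear or randomized, and may know the whole past of the state and the noise. By variation of constants, $x$ and $y$ are square integrable whenever $u$ is admissible.

Define
$$\kappa=\frac{R_\epsilon}{R_2},\qquad Z=\sqrt{R_2R_\epsilon+R_\epsilon^2},\qquad \omega=\frac{\sqrt{1+1/\kappa}}{\tau_2},\qquad \theta=\operatorname{artanh}\frac{R_\epsilon}{Z}.$$

**Proposition 2 (main result).** *Let*
$$R_1(t)=Z\tanh\big(\theta+\omega(t_f-t)\big),\qquad \Gamma(t)=\frac{R_1(t)-R_\epsilon}{R_1(t)+R_\epsilon}. \tag{5}$$
*The feedback $u=-y/R_1(t)$ produces an admissible current in (4). Up to null sets, it is the only admissible current that maximizes $W$, and the maximum is*
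$$W^\star=\frac T2\,\Gamma(0)+\frac{T}{\tau_2}\int_0^{t_f}\Gamma(t)\,dt. \tag{6}$$

Formula (6) has a direct reading. The capacitor starts with the mean energy $T/2$, and the noise supplies energy at the rate $T/\tau_2$. The engine recovers the fraction $\Gamma(t)$ of the energy that arrives at time $t$.

The resistance decreases to the matched value $R_1(t_f)=R_\epsilon$. Since $1-\tanh\phi\le 2e^{-2\phi}$, we have
$$0<Z-R_1(t)\le 2Ze^{-2\omega(t_f-t)}.$$
Hence $R_1$ is close to $Z$ except in a final interval of length of order $1/(2\omega)$.

### 3.2. Work and power of the engine

The integral in (6) is elementary, which gives the behaviour for long horizons and small losses.

**Proposition 3.** *In the setting of Proposition 2, let $\gamma=(\sqrt{1+\kappa}-\sqrt\kappa)^2$ and $\rho=e^{-2\omega t_f}$. Then*
$$\frac{W^\star}{T}=\frac\gamma2\,\frac{1-\rho}{1-\gamma^2\rho}+\gamma\,\frac{t_f}{\tau_2}-2\kappa\ln\frac{1-\gamma^2\rho}{1-\gamma^2}. \tag{7}$$
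*As $\kappa\to0$, uniformly for $t_f\ge\tau_2$,*
$$\frac{W^\star}{T}=\Big(\frac12+\frac{t_f}{\tau_2}\Big)-\sqrt\kappa\,\Big(1+\frac{2t_f}{\tau_2}\Big)+\kappa\ln\kappa+O\Big(\kappa\,\frac{t_f}{\tau_2}\Big). \tag{8}$$
*Among currents admissible on every finite interval, the largest long-run average power is $\gamma T/\tau_2$. The constant resistance $Z$ attains it.*

The first two terms of (8) are those of [1, Eq. (17)]. The remainder, written there as $O(\kappa)$, grows with the horizon and contains a logarithmic term. That term is absorbed in $O(\kappa t_f/\tau_2)$ once $t_f\ge\tau_2\ln(1/\kappa)$.

### 3.3. Lossless implementation

Under the optimal feedback, the hot resistor sees $C$ in parallel with $R_1(t)+R_\epsilon$. This is system (2) with
$$z=x,\qquad a=-\frac1{(R_1+R_\epsilon)C},\qquad b=c=\frac1{\sqrt C}.$$
By Proposition 1, the lossless circuit (1) reproduces both its port behaviour and its stored energy. As computed in A.3, the choice $k=\sqrt C$ gives
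$$N(t)=e^{-t/\tau_2}\,\frac{\sinh(2\theta+\omega t_f)}{\sinh\big(2\theta+\omega(t_f-t)\big)},\qquad C_v(t)=C\,N(t)^2. \tag{9}$$
The plates deliver the power $-ax^2=(R_1+R_\epsilon)u^2$. Of this, $R_1u^2=-yu$ is the useful power counted in $W$, and $R_\epsilon u^2$ is the loss that the model assigns to the extraction mechanism.

## 4. Conclusion

The optimality of the linear heat engine follows from the two ingredients of the deterministic maximum power theorem, a reciprocity identity and passivity. In this first-order circuit, the noise only changes the amplitude of one fixed discharge. The amplitude cancels from the ratio of voltage to current, which explains why the optimal causal controller is a resistor.

## References

[1] J.-C. Delvenne, H. Sandberg, Finite-time thermodynamics of port-Hamiltonian systems, *Physica D* 267 (2014) 123–132. arXiv:1308.1213.

[2] C. A. Desoer, The maximum power transfer theorem for $n$-ports, *IEEE Trans. Circuit Theory* 20 (1973) 328–330.

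[3] J. L. Wyatt, Nonlinear dynamic maximum power theorem, *IEEE Trans. Circuits Syst.* 35 (1988) 563–566.

[4] A. van der Schaft, Maximum power transfer for nonlinear state space systems, arXiv:2502.11077 (2025).

[5] K. J. Åström, *Introduction to Stochastic Control Theory*, Academic Press, 1970.

[6] T. T. Georgiou, A. Lindquist, The separation principle in stochastic control, redux, *IEEE Trans. Automat. Control* 58 (2013) 2481–2494. arXiv:1103.3005.

[7] P. Bank, H. M. Soner, M. Voß, Hedging with temporary price impact, *Math. Financ. Econ.* 11 (2017) 215–239. arXiv:1510.03223.

[8] B. Bamieh, Linear-quadratic problems in systems and controls via covariance representations and linear-conic duality: finite-horizon case, arXiv:2401.01422 (2024).

[9] H. Sandberg, J.-C. Delvenne, N. J. Newton, S. K. Mitter, Maximum work extraction and implementation costs for nonequilibrium Maxwell's demons, *Phys. Rev. E* 90 (2014) 042119. arXiv:1402.1010.

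[10] R. W. Brockett, J. C. Willems, Stochastic control and the second law of thermodynamics, *Proc. IEEE Conference on Decision and Control*, 1978.

## Appendix A. Proofs

We use three elementary facts about the noise. Let $f$ and $g$ be deterministic $\mathcal C^1$ functions.

- The ordinary product rule holds for $f$ times a process such as $x$.
- The integral $\int_s^tf\,dB$ has mean zero and is independent of $\mathcal F_s$.
- The covariance of $\int f\,dB$ and $\int g\,dB$ is $\int fg\,dt$.

Integrals without limits are over $[0,t_f]$.

### A.1. Proof of Proposition 1

The impulse responses of (1) and (2) are $N(t)N(s)/C_v(t)$ and $c(t)e^{A(t)-A(s)}b(s)$. If they agree, then setting $s=t$ gives $bc=N^2/C_v>0$, as in [1]. Conversely, if $bc>0$, the functions $N$ and $C_v$ in (3) are positive and $\mathcal C^1$. They satisfy $\dot q=ke^{-A}bi=Ni$ and $Nq/C_v=cz$. By the product rule, this also holds when $i$ contains white noise. ∎

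### A.2. Proof of Proposition 2

Replace $t,u,y$ by $t/\tau_2,\ R_2\sqrt C\,u,\ \sqrt C\,y$. This preserves $yu\,dt$ and measures resistances in units of $R_2$. We may thus assume $R_2=C=1$, so that
$$dx=(u-x)\,dt+\sqrt{2T}\,dB,\qquad y=x+\kappa u. \tag{10}$$

With $\phi=\theta+\omega(t_f-t)$, define the deterministic functions
$$\hat u=-\cosh\phi,\qquad \hat y=Z\sinh\phi,\qquad \hat x=\hat y-\kappa\hat u>0,\qquad p=\hat y+\kappa\hat u.$$
Then $R_1=-\hat y/\hat u$ and $\Gamma=p/\hat x$, and $p(t_f)=0$ by the choice of $\theta$. Since $Z\omega=1+\kappa$ and $\kappa\omega=Z$, we have $\dot{\hat y}=(1+\kappa)\hat u$ and $\kappa\dot{\hat u}=\hat y$. Subtracting and adding these equations gives
$$\dot{\hat x}=\hat u-\hat x,\qquad \dot p=\hat u+p. \tag{11}$$

*The resistor.* By (11), $(\hat x,\hat u,\hat y)$ solves (10) without noise. Give it a random amplitude:
$$(x^\star,u^\star,y^\star)=M\cdot(\hat x,\hat u,\hat y),\qquad M(t)=\frac{x(0)}{\hat x(0)}+\sqrt{2T}\int_0^t\frac{dB}{\hat x}.$$
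By the product rule, this triple solves (10) from $x(0)$. The current $u^\star$ is admissible and equals $-y^\star/R_1$. It is the only current produced by this feedback, because substituting $u=-x/(R_1+\kappa)$ in (10) gives a linear equation.

*Reciprocity.* Let $u$ be any admissible current. By (10) and (11),
$$d(px)-\sqrt{2T}\,p\,dB=(\hat ux+pu)\,dt=(\hat uy+\hat yu)\,dt.$$
Since $p(t_f)=0$, integration gives
$$-\int(\hat uy+\hat yu)\,dt=p(0)x(0)+\sqrt{2T}\int p\,dB. \tag{12}$$
The right side does not depend on $u$. Multiply (12) by $M(t_f)$ and take expectations, all factors being square integrable. On the left, $M(t_f)$ may be replaced by $M(t)$ under the integral, since their difference has mean zero and is independent of $\mathcal F_t$. On the right, use the covariance formula. With $W^\star$ denoting the right side of (6), we obtain
$$-\mathbf E\int(u^\star y+y^\star u)\,dt=T\,\Gamma(0)+2T\int\Gamma\,dt=2W^\star. \tag{13}$$
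The choice $u=u^\star$ shows that $W(u^\star)=W^\star$.

*Passivity.* The noise cancels in $\xi=x-x^\star$, so that $\xi(0)=0$ and $u-u^\star=\dot\xi+\xi$. Also $y-y^\star=\xi+\kappa(u-u^\star)$. Therefore
$$W^\star-W(u)=\mathbf E\int(y-y^\star)(u-u^\star)\,dt=\mathbf E\Big[\tfrac12\xi(t_f)^2+\int\big(\xi^2+\kappa(u-u^\star)^2\big)dt\Big],$$
where the first equality follows by expanding the product and using (13). The last expression is nonnegative, and vanishes only if $u=u^\star$ almost everywhere. ∎

### A.3. Proof of Proposition 3 and of (9)

We keep the units and notation of A.2. Then $\sinh\theta=\sqrt\kappa$, $\cosh\theta=\sqrt{1+\kappa}$ and $\gamma=e^{-2\theta}$. Consequently
$$\hat x=\sqrt\kappa\,\sinh(\phi+\theta),\qquad p=\sqrt\kappa\,\sinh(\phi-\theta),\qquad 1-\gamma^2=4\gamma\kappa\omega.$$
With $s=t_f-t$, it follows that
$$\Gamma=\gamma\,\frac{1-e^{-2\omega s}}{1-\gamma^2e^{-2\omega s}}=\gamma-2\kappa\,\frac{d}{ds}\ln\big(1-\gamma^2e^{-2\omega s}\big).$$
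The first expression is $-2S(t)$ in the notation of [1], so (5) and (6) are exactly the resistance and work found there. Inserting these expressions in (6) gives (7).

For $t_f\ge1$ we have $\rho\le e^{-2/\sqrt\kappa}=O(\kappa)$. Moreover $\gamma=1-2\sqrt\kappa+O(\kappa)$, and hence $2\kappa\ln(1-\gamma^2)=\kappa\ln\kappa+O(\kappa)$. Substituting in (7) gives (8).

By (7), $W^\star/t_f\to\gamma T$ as $t_f\to\infty$, so no admissible current has a larger long-run power. Under the constant resistance $Z$, the state relaxes at the rate $1+1/(Z+\kappa)=\omega$, so $\mathbf E\,x^2\to T/\omega$. The power $Z\,\mathbf E\,x^2/(Z+\kappa)^2$ then tends to $\kappa T/(Z+\kappa)^2=\gamma T$.

Finally, in Section 3.3 we have $a=-1/(R_1+\kappa)=\hat u/\hat x=1+\dot{\hat x}/\hat x$ by (11). Thus $N=e^{-A}=e^{-t}\hat x(0)/\hat x(t)$ and $C_v=N^2$, which is (9) in the original units. ∎
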